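# The Limits of Deflation Combined with Probing for Free Lattice Operators in Four Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gambhir, Stathopoulos, and Orginos observed that singular value (SVD) deflation and hierarchical probing (HP) together reduce the variance of a stochastic trace estimator far more than either does alone. We ask whether another deflation, or other probing vectors, could do better. We allow any deflation matrix of rank at most $k$ and any $s$ normalized probing vectors modulated by $\mathbb Z_4$ noise. The matrices are the free Laplacian and Wilson–Dirac operators, of order $N$ and mass $m$, on a periodic 4D lattice. For $k\ge4$ the answer depends on $\varepsilon=ks/N+sm^4$.

First, we prove lower bounds for small $\varepsilon$. For the Laplacian, every such estimator has variance at least $(1-o(1))N\log(1/\varepsilon)/(32\pi^2s)$ as $\varepsilon\to0$. SVD deflation with a complete level of HP attains this value, including the constant. For the Wilson–Dirac operator, the four traces $\operatorname{Tr}(\gamma_\mu A^{-1})$, estimated with common probing vectors, have total variance at least $cNs^{-3/2}$. Deflated HP with spin dilution attains this order.

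Second, we show that this optimality fails when $ks/N$ is large. In a scaling limit of the Wilson–Dirac operator, SVD deflation increases the variance of HP by a factor of at least $c(ks/N)^{1/4}$. With smooth weights on the same singular triplets, the variance instead decreases faster than any power of $ks/N$.

## 1. Introduction

Lattice QCD calculations need the trace of $G=A^{-1}$ or $G=\Gamma A^{-1}$, where $A$ is a sparse matrix of very large order $N$ and $\Gamma$ acts on spin. The Hutchinson method [8] averages quadratic forms of $G$ with random vectors, at the price of one linear solve each. Deflation and probing are two ways to reduce its variance, and their combination takes the form

$$
t=\operatorname{Tr}R+\sum_{j=1}^s (z\odot w_j)^H(G-R)(z\odot w_j),\qquad \sum_{j=1}^s|w_j(x)|^2=1\ \text{ for all }x. \tag{1.1}
$$

Here $\odot$ is the elementwise product, $\operatorname{rank}R\le k$, and $z$ has independent entries uniform on $\{\pm1,\pm i\}$. The *probing matrix* $W_{xy}=\sum_j\overline{w_j(x)}w_j(y)$ is positive semidefinite, with unit diagonal and rank at most $s$. The variables $\bar z_xz_y$, $x\ne y$, are orthonormal with mean zero. Hence $t$ is unbiased, with variance

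$$
V_W(G-R)=\sum_{x\ne y}|W_{xy}|^2\,|G_{xy}-R_{xy}|^2. \tag{1.2}
$$

Both $R$ and the $w_j$ may depend on $A$ in any way. They may also be random and independent of $z$, in which case the variance is the mean of (1.2). With $\mathbb Z_4$ noise, this class contains plain Hutchinson, dilution, probing by any coloring, orthogonal and oblique deflation, and Hutch++ [12].

Probing chooses $W$ to vanish on pairs of nearby sites [16]. HP does so with a nested sequence of colorings [15]. Frommer, Rinelli, and Schweitzer bound the variance of probing from above when the entries of $G$ decay [5]. Papace et al. give colorings that reach a given distance with fewer colors than HP [13]. In the other direction, the Welch bound limits how small the off-diagonal part of $W$ can be [2], but it involves neither $G$ nor $R$.

Deflation usually builds $R$ from the $k$ smallest singular triplets of $A$. Gambhir, Stathopoulos, and Orginos [6] analyzed this choice without probing. For non-Hermitian matrices with independent Haar singular vectors, they showed that it never increases the expected variance. In their QCD experiments, deflation alone gained about 30%, HP alone a factor of 2 to 3, and the two together a factor of about 60. They attributed this synergy to probing acting at short distances and deflation at long ones. Related observations appear in [4, 14].

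It is well known that the number of low modes to be deflated grows with the volume [11, 14]. That count does not give a lower bound for (1.2). The best $R$ solves a weighted low rank approximation problem with a free diagonal, so the Eckart–Young theorem does not apply. The query lower bounds in [12] concern worst case matrices, not lattice operators. We know of no earlier lower bound for lattice operators in which both $R$ and $W$ are arbitrary.

Our first contribution is such a bound for two free 4D operators, when $\varepsilon=ks/N+sm^4$ is small. For the Laplacian, the method of [6] at complete HP levels is asymptotically optimal in the class (1.1) (Theorem 3.2), and this yields a formula for the synergy (Corollary 3.3). For the four vector traces of the Wilson–Dirac operator, the same method with spin dilution is optimal up to a constant (Theorem 4.1).

Our second contribution is an example with $ks/N$ large, in which deflating a non-Hermitian matrix makes HP worse by an arbitrarily large factor. Reweighting the deflated triplets removes the loss (Theorem 5.1).

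The traces of free operators are of course known. We use these operators as test cases, since a guarantee that holds for all gauge fields must hold for the trivial one. The bounds do not cover methods that subtract a matrix of high rank, such as polynomial subtraction [10] or frequency splitting [7].

## 2. The effect of rank on variance

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and subscripts indicate any dependence on parameters. We write $\|M\|$ for the spectral norm, $\|M\|_*$ for the sum of all singular values, and $\|M\|_{(J)}$ for the sum of the $J$ largest. Then $\|M\|_{(J)}\le\sqrt J\|M\|_F$, and $|\operatorname{Tr}\Pi M|\le\|M\|_{(J)}$ for every orthogonal projector $\Pi$ of rank at most $J$. The matrix of all ones is $\mathbf 1$.

We begin with standard facts on elementwise products. Part (ii) is a case of the inequality in [1].

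**Lemma 2.1.** *Let $W\succeq0$ have unit diagonal and rank at most $s$.*

*(i) $\operatorname{Tr}(W\odot M)=\operatorname{Tr}M$ and $\operatorname{rank}(W\odot M)\le s\operatorname{rank}M$. If $M\succeq0$, then $W\odot M\succeq0$.*

*(ii) $\|W\odot M\|_{(J)}\le\|M\|_{(J)}$ for every $J$.*

*(iii) If $M\succeq0$ and $J\ge sn$, then $\|W\odot M\|_{(J)}\ge\|M\|_{(n)}$.*

*Proof.* We can write $W\odot M=\sum_{j\le s}D_j^HMD_j$ with $D_j$ diagonal and $\sum_jD_j^HD_j=I$. This gives (i). It also shows that $W\odot M$ is a compression of $I_s\otimes M$, so the map does not increase $\|\cdot\|$. Its adjoint has the same form, so by duality the map does not increase $\|\cdot\|_*$ either. Now (ii) follows from the identity $\|M\|_{(J)}=\min\{\|M_1\|_*+J\|M_2\|:M=M_1+M_2\}$ [3, Ch. IV].

For (iii), let $M_n$ be the part of $M$ belonging to its $n$ largest eigenvalues. Then $W\odot M\succeq W\odot M_n\succeq0$, and $W\odot M_n$ has rank at most $J$ and trace $\|M\|_{(n)}$. ∎

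The main difficulty is that nothing is known about $R$ except its rank. We therefore multiply it elementwise by a low rank matrix $K$ with zero diagonal. The product $X=K\odot R$ has rank at most $k\operatorname{rank}K$, and its trace is zero.

**Theorem 2.2.** *Let $W$ be as in Lemma 2.1, let $X$ have trace zero and rank at most $r$, and let $Y=W\odot(H+H'-X)$.*

*(a) For $J=s(r+\operatorname{rank}H)$,*
$$\|Y\|_{(J)}\ge|\operatorname{Tr}H|-\|H'\|_{(J)}.$$

*(b) If $H\succeq0$ and $X$ is Hermitian, then*
$$\|W\odot X\|_*\le2\|Y\|_{(sr)}+2\|H'\|_{(sr)}.$$

*Proof.* (a) Let $\Pi$ project onto the range of $W\odot(H-X)$. Its rank is at most $J$, and
$$\operatorname{Tr}\Pi Y=\operatorname{Tr}(H-X)+\operatorname{Tr}\Pi(W\odot H').$$
The first term equals $\operatorname{Tr}H$, and Lemma 2.1(ii) bounds the second.

(b) Let $\Pi$ project onto the negative eigenspace of $W\odot X$. This matrix is Hermitian, with trace zero and rank at most $sr$. Therefore
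$$\|W\odot X\|_*=-2\operatorname{Tr}\Pi(W\odot X)=2\operatorname{Tr}\Pi(Y-W\odot H')-2\operatorname{Tr}\Pi(W\odot H).$$
The last trace is nonnegative, and Lemma 2.1(ii) completes the proof. ∎

Multiplication by $K$ is a displacement operation in the sense of Kailath, Kung, and Morf [9]. Comparing trace with rank is the idea behind the Welch bound. The rank inequality in Lemma 2.1(i) has been used for weighted low rank approximation in [17].

**Example.** Let $\omega=e^{2\pi i/N}$ and $G_{xy}=(1-\omega^{x-y})^{-1}$ for $x\neq y$, with any diagonal. The matrix $K_{xy}=(1-\omega^{x-y})/2$ has rank two and entries of modulus at most one, and $K\odot G=(\mathbf 1-I)/2$. Part (a) with $H=\mathbf 1/2$ and $H'=-I/2$ gives, for all $W$ and $R$,
$$V_W(G-R)\ge\frac{(N-J)^2}{4J}\qquad\text{whenever } J=s(2k+1)\le N.$$

**Remark 1.** No positive lower bound is possible once $ks\ge N$. Split the indices into $s$ colors of size at most $k$, and give the indices of each color distinct labels from $\{1,\dots,k\}$. Set $R_{xy}=G_{xy'}$, where $y'$ has the color of $x$ and the label of $y$, and set $R_{xy}=0$ if there is no such index. Then $R$ has at most $k$ distinct columns and agrees with $G$ within each color, so the variance is zero.

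### 2.1. The case of free lattice operators

Let $\Lambda=(\mathbb Z/L\mathbb Z)^4$, with momenta $p\in\Lambda^*=\frac{2\pi}L\mathbb Z^4\cap(-\pi,\pi]^4$. For a periodic symbol $f$, scalar or matrix valued, define
$$\operatorname{Op}(f)_{xy}=L^{-4}\sum_{p\in\Lambda^*}f(p)e^{ip\cdot(x-y)}.$$
The singular values of $\operatorname{Op}(f)$ are those of the $f(p)$. Multiplying its entries by $e^{iq\cdot(x-y)}$, with $q\in\Lambda^*$, replaces $f(p)$ by $f(p-q)$.

Let $0<m\le1$ and $a(p)=\sum_\mu(2-2\cos p_\mu)$. Let $\gamma_1,\dots,\gamma_4$ be anticommuting Hermitian unitary $4\times4$ matrices. We study the following two matrices $A=\operatorname{Op}(\hat A)$, where $\hat A_0$ denotes the massless continuum symbol.

| Operator | $\hat A(p)$ | $\hat A_0(p)$ | order $\alpha$ | $N$ |
|---|---|---|---|---|
| Laplacian | $m^2+a(p)$ | $\sum_\mu p_\mu^2$ | 2 | $L^4$ |
| Wilson–Dirac | $m+\frac12a(p)+i\sum_\mu\gamma_\mu\sin p_\mu$ | $i\sum_\mu\gamma_\mu p_\mu$ | 1 | $4L^4$ |

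In both cases $\hat A(p)$ is a unitary matrix times a scalar $\sigma(p)\asymp(m+|p|)^\alpha$. For the Wilson–Dirac operator this follows from $\sigma^2=(m+a/2)^2+\sum_\mu\sin^2p_\mu\ge m^2+a$.

Put $g=\hat A^{-1}$ and $g_0=\hat A_0^{-1}$. For $0<|p|_\infty\le5$, Taylor's theorem gives $\|\partial^\beta\hat A\|\le C_\beta(m+|p|)^{\alpha-|\beta|}$ and $\|\partial^\beta(\hat A-\hat A_0)\|\le C_\beta(m^\alpha+|p|^{2\alpha})|p|^{-|\beta|}$. Differentiating $g\hat A=I$ and $g-g_0=g(\hat A_0-\hat A)g_0$, we obtain

$$
\|\partial^\beta g\|\le\frac{C_\beta}{(m+|p|)^{\alpha+|\beta|}},\qquad \|\partial^\beta(g-g_0)\|\le C_\beta\frac{m^\alpha+|p|^{2\alpha}}{|p|^{2\alpha+|\beta|}}. \tag{2.1}
$$

The $j$th smallest nonzero momentum has length $\asymp(j/N)^{1/4}$. Thus, for any set $P$ of at most $J$ nonzero momenta and any $\kappa>0$,

$$
\sum_{p\in P}|p|^{-b}\le C_bN(J/N)^{1-b/4}\quad(0<b<4),\qquad \sum_{|p|\ge\kappa}|p|^{-b}\le C_bN\kappa^{4-b}\quad(b>4). \tag{2.2}
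$$

From now on $4\le k<N$, which allows the constant modes to be deflated. Lower bounds for rank at most 4 cover the smaller ranks as well. Set
$$\kappa_0=(k/N+m^4)^{1/4},\qquad \varepsilon=s\kappa_0^4,\qquad\lambda=\log(1/\varepsilon),$$
and note that $\kappa_0\ge\max(m,1/L)$. Let $(\sigma_j,u_j,v_j)$ be the singular triplets of $A$ in increasing order, so that $\sigma_{k+1}\asymp\kappa_0^\alpha$.

Fix a smooth nonincreasing function $\chi$ equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty)$. We use the deflation of [6] and a tapered version of it,
$$R^{\rm svd}_k=\sum_{j\le k}\sigma_j^{-1}v_ju_j^H,\qquad R^{\rm tap}_\kappa=\sum_j\chi(\sigma_j/\kappa^\alpha)\,\sigma_j^{-1}v_ju_j^H.$$

A *complete level* of HP colors the sites by the $2\ell^4$ cosets of $S=\{\ell n:n_1+\dots+n_4\text{ even}\}$, where $2\ell$ divides $L$ [15]. For the Laplacian, $s=2\ell^4$. For the Wilson–Dirac operator we also separate the four spin components (spin dilution), so $s=8\ell^4$. The probing matrix is 1 on pairs of equal color and 0 elsewhere, and we denote the variance (1.2) by $V_{\rm HP}$. Below, $\Gamma$ is any unitary spin matrix, and $\Gamma=1$ for the Laplacian.

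**Lemma 2.3.** *(i) Let $B=A^{-1}-R^{\rm tap}_\kappa$. For every integer $j\ge5$,*
$$\sum_{x\in\ell\Lambda\setminus\{0\}}\|B_{x0}\|\le C_j\kappa^{4-\alpha}(\kappa\ell)^{-j},\qquad V_{\rm HP}(\Gamma B)\le C_jN\kappa^{8-2\alpha}(\kappa\ell)^{-2j}.$$

*(ii) Let $B$ be any matrix such that the ranges of $B$ and $B^H$ lie in the span of the plane waves with $|p|\le1/\ell$. Then $V_{\rm HP}(\Gamma B)\le\|B\|_F^2/(2\ell^4)$.*

*Proof.* (i) The symbol of $B$ is $(1-\chi(\sigma/\kappa^\alpha))g$. It is smooth and periodic, and it vanishes unless $m+|p|\ge c\kappa$. Since $|\partial^\beta\sigma|\le C_\beta(m+|p|)^{\alpha-|\beta|}$, the bounds (2.1) show that its derivatives of order $j$ are at most $C_j(\kappa+|p|)^{-\alpha-j}$.

After $j$ integrations by parts, its Fourier coefficient at $x\in\mathbb Z^4\setminus\{0\}$ is at most $C_j\kappa^{4-\alpha-j}|x|^{-j}$. The block $B_{x0}$ is the sum of these coefficients over $x+L\mathbb Z^4$. Summing over $\ell\mathbb Z^4\setminus\{0\}$ gives the first bound. The second follows from translation invariance and $S\subset\ell\Lambda$.

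(ii) Two distinct momenta with $|p|\le1/\ell$ differ by less than $\pi/\ell$. Their plane waves are therefore orthogonal on every coset of $2\ell\Lambda$, and hence on every coset of $S$. On their span, restriction to a coset of $S$ multiplies squared norms by $1/(2\ell^4)$. So each of the $2\ell^4$ diagonal blocks of $\Gamma B$ has squared Frobenius norm $\|B\|_F^2/(2\ell^4)^2$. ∎

**Corollary 2.4.** *If $\varepsilon\le c$, then at a complete level*
$$
V_{\rm HP}\big(\Gamma(A^{-1}-R_k^{\rm svd})\big)\le\begin{cases}\dfrac Ns\Big(\dfrac{\lambda}{32\pi^2}+C\sqrt\lambda\Big)&\text{for the Laplacian},\\[2mm] CNs^{-3/2}&\text{for the Wilson–Dirac operator}.\end{cases}
$$

*Proof.* Take $\kappa=c/\ell$, with $c$ so small that $\sigma(p)\le\kappa^\alpha$ implies $|p|\le1/\ell$. For small $\varepsilon$ we have $\sigma_{k+1}\le\kappa^\alpha/2$. Split $A^{-1}-R_k^{\rm svd}$ into $A^{-1}-R_\kappa^{\rm tap}$ and $B=R_\kappa^{\rm tap}-R_k^{\rm svd}$.

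By Lemma 2.3(i), the first part has variance at most $CN\ell^{2\alpha-8}$. Lemma 2.3(ii) applies to the second, and
$$\|B\|_F^2\le\frac N{L^4}\sum_{|p|\le1/\ell}\max(\sigma(p),\sigma_{k+1})^{-2}.$$
For the Wilson–Dirac operator this is at most $CN\ell^{-2}$.

For the Laplacian, the momenta $|p|\le\kappa_0$ contribute $O(N)$. For the others we use $\sigma(p)^{-2}\le|p|^{-4}+C|p|^{-2}$ and compare the sum with an integral. This gives
$$\|B\|_F^2\le\frac N{8\pi^2}\log\frac1{\ell\kappa_0}+O(N)=\frac{N\lambda}{32\pi^2}+O(N).$$
Since $V_{\rm HP}^{1/2}$ is a seminorm, both claims follow. ∎

## 3. The smallest variance for the Laplacian

In this section $A$ is the Laplacian, so $g_0(p)=|p|^{-2}$. To use Theorem 2.2(b), we need a low rank $K$ for which $K\odot A^{-1}$ is nearly positive semidefinite. Such a $K$ exists because, in four dimensions, $g_0$ is the Newtonian potential in momentum space. By Newton's theorem, the mean of $g_0(p-q)$ over the sphere $|q|=r$ is $\min(|p|^{-2},r^{-2})$.

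Let $\nu$ be the law of the sum of two independent uniform points in the ball of radius $\frac12$ in $\mathbb R^4$. It is radial and has a bounded density. Hence $h=g_0-\nu*g_0$ satisfies

$$
h\ge0,\qquad h(p)=0\ \text{ for }|p|\ge1,\qquad |p|^{-2}-C\le h(p)\le|p|^{-2}. \tag{3.1}
$$

On $\Lambda^*$ put $h_\kappa(p)=\kappa^{-2}h(p/\kappa)$, with $h_\kappa(0)=0$. Let $g^\circ$ equal $g$ except that $g^\circ(0)=0$, and let $G^\circ=\operatorname{Op}(g^\circ)$.

**Lemma 3.1.** *For every $\eta>0$ there are an integer $n$ and $c_\eta>0$ with the following property. Suppose that $\kappa$ is a positive multiple of $2\pi n/L$ and*
$$\max\{\kappa,\ m/\kappa,\ 1/(\kappa L),\ J/N\}\le c_\eta.$$
*Then there is a matrix $F$ with entries in $[0,1]$ such that*
$$\|(\mathbf 1-F)\odot G^\circ-\operatorname{Op}(h_\kappa)\|_{(J)}\le\eta N\kappa^2.$$
*The matrix $F$ is a convex combination of at most $Cn^4$ matrices $(e^{iq\cdot(x-y)})_{x,y}$ with $q\in\Lambda^*$ and $|q|\le\kappa$.*

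*Proof.* Define $\nu_n$ like $\nu$, but with the two points drawn uniformly from the part of $n^{-1}\mathbb Z^4$ inside the ball. Set
$$F_{xy}=\sum_q\nu_n(q)e^{i\kappa q\cdot(x-y)}.$$
This is the square of a real characteristic function, so it lies in $[0,1]$. The symbol of $(\mathbf 1-F)\odot G^\circ$ is
$$f(p)=g^\circ(p)-\sum_q\nu_n(q)g^\circ(p-\kappa q).$$
We estimate $f-h_\kappa$ separately outside and inside the ball of radius $T\kappa$, where $T\ge2$.

*Outside the ball.* Here $h_\kappa=0$. The measure $\nu_n$ is invariant under signed permutations of the coordinates, so its odd moments vanish and its covariance is a multiple of the identity. Moreover, $\Delta g_0=0$ away from the origin. Taylor's theorem, (2.1), and $m\le\kappa\le1$ give
$$|f(p)|\le\kappa^2|\Delta(g-g_0)(p)|+C\kappa^4|p|^{-6}\le C\kappa^2|p|^{-2}+C\kappa^4|p|^{-6},$$
with $C$ independent of $n$. By (2.2), the $J$ largest of these values sum to at most $CN\kappa^2(\sqrt{J/N}+T^{-2})$. Fix $T$ so that this is at most $\eta N\kappa^2/2$ once $J/N$ is small.

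*Inside the ball.* Fix $n$ and let $\kappa$, $m/\kappa$, and $1/(\kappa L)$ tend to zero. By (2.1), $\kappa^2g(\kappa p)\to g_0(p)$ locally uniformly away from 0. Therefore
$$\frac1{N\kappa^2}\sum_{|p|<T\kappa}|f(p)-h_\kappa(p)|\longrightarrow\frac1{(2\pi)^4}\int_{|p|<T}|\nu_n*g_0-\nu*g_0|\,dp.$$
The finitely many poles do not affect the convergence of these Riemann sums. Indeed, $g^\circ(0)=0$ and $g^\circ(p)\le C|p|^{-2}$, so by (2.2) a ball of radius $r\kappa$ about any pole contributes $O(r^2)$ in the limit.

The integral tends to zero as $n\to\infty$, because $\nu_n\to\nu$ weakly and $q\mapsto g_0(\cdot-q)$ is continuous into $L^1(\{|p|<T\})$. Choose $n$ so that the limit is less than $\eta/2$, and then choose $c_\eta$ small enough. ∎

Each $\kappa$ gives access to one range of distances. The proof below adds up the variance over all ranges between the probing distance $s^{1/4}$ and the deflation distance $1/\kappa_0$.

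**Theorem 3.2.** *Let $A$ be the Laplacian. For every probing matrix $W$ of rank at most $s$ and every $R$ of rank at most $k$,*
$$
V_W(A^{-1}-R)\ \ge\ (1-o(1))\,\frac N{32\pi^2s}\,\log\frac1{ks/N+sm^4},
$$
*where $o(1)$ depends only on $\varepsilon$ and tends to zero with it. At complete levels, HP with $R=R_k^{\rm svd}$ attains this bound up to a factor $1+o(1)$.*

*Proof.* The last statement is Corollary 2.4. For the lower bound it suffices to consider an arbitrary sequence of instances with $\varepsilon\to0$. All estimates below hold far enough along the sequence.

Replacing $R$ by its Hermitian part does not increase the variance. After absorbing the constant mode into $R$, we may therefore study $V=V_W(G^\circ-R)$ with $R$ Hermitian of rank at most $2k+1$. Let $E$ be the off-diagonal part of $W\odot(G^\circ-R)$, so that $V=\|E\|_F^2$. We may assume $V\le N\lambda/s$, since otherwise the claim holds.

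*Step 1: separating the scales.* Fix a large integer $M$, put $\tau=1/\log M$ and $\eta=M^{-2}$, and take $n$ from Lemma 3.1. Let $\kappa_1$ be the least multiple of $2\pi n/L$ that is at least $\lambda\kappa_0$. Define $\kappa_i=M^{i-1}\kappa_1$ for $1\le i\le i_*$, where $i_*$ is the last index with $\kappa_i\le s^{-1/4}/\lambda$. Since $\kappa_1\le2\lambda\kappa_0$,

$$
i_*\log M=(\tfrac14-o(1))\lambda. \tag{3.2}
$$

Put $J_i=\lfloor sN\kappa_i^4\rfloor$. The numbers $\kappa_i$, $m/\kappa_i$, $1/(\kappa_iL)$, and $J_i/N$ are all at most $1/\lambda$. Lemma 3.1 thus applies for all $i$ simultaneously and gives matrices $F_i$. Define
$$K_i=\mathbf 1-F_i,\qquad\Phi_i=F_1\odot\dots\odot F_{i-1},\qquad E_i=\Phi_i\odot K_i\odot E,$$
with $\Phi_1=\mathbf 1$. The entries of $\Phi_i\odot K_i=\Phi_i-\Phi_{i+1}$ are nonnegative, and their sum over $i$ is at most one. Hence

$$
V\ge\sum_{i=1}^{i_*}\|E_i\|_F^2. \tag{3.3}
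$$

*Step 2: removing the deflation.* Fix $i$ and write $\kappa=\kappa_i$. Lemma 3.1 gives
$$K_i\odot G^\circ=H+H',\qquad H=\operatorname{Op}(h_\kappa)\succeq0,\qquad\|H'\|_{(J_i)}\le\eta N\kappa^2.$$
The matrix $X=K_i\odot R$ is Hermitian, with zero diagonal and rank $r\le C_Mk$. Since $N\kappa^4\ge\lambda^4k$, we have $sr\le J_i$.

Apply Theorem 2.2(b) to $Y=K_i\odot E=W\odot(H+H'-X)$. Here
$$\|Y\|_{(sr)}\le\sqrt{srV}\le C_M\sqrt{kN\lambda}\le C_M\lambda^{-3/2}N\kappa^2,$$
so $\|W\odot X\|_*\le3\eta N\kappa^2$. The matrix $\Phi_i$ is positive semidefinite with unit diagonal, so Lemma 2.1(ii) applies to it as well. We obtain

$$
\|E_i\|_{(J)}\ge\|W\odot\Phi_i\odot H\|_{(J)}-4\eta N\kappa^2\qquad(J\le J_i). \tag{3.4}
$$

*Step 3: removing the probing vectors.* For an integer $J$, define $\rho$ by $J=sN\kappa^4\rho^4/(32\pi^2)$. We consider those $J$ for which
$$1/(\tau M)\le\rho\le\tau.$$
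All of them satisfy $J\le J_i$.

The symbol of $\Phi_i\odot H$ is an average of translates of $h_\kappa$. The translations have length at most $\kappa_1+\dots+\kappa_{i-1}\le2\kappa/M\le2\tau\rho\kappa$. Since $\kappa L\to\infty$, the ball of radius $(1-\tau)\rho\kappa$ contains $(1+o(1))(1-\tau)^4J/s\le J/s$ momenta. Summing the symbol over this ball, Lemma 2.1(iii) and (3.1) give
$$\|W\odot\Phi_i\odot H\|_{(J)}\ge\sum_{|p|\le(1-3\tau)\rho\kappa}h_\kappa(p)\ge(1-C\tau)\frac{N\kappa^2\rho^2}{16\pi^2}.$$
Because $\eta\le\tau^2\rho^2$, the error in (3.4) can be absorbed into $C\tau$. In terms of $J$, this reads

$$
\|E_i\|_{(J)}^2\ge(1-C\tau)\frac{NJ}{8\pi^2s}. \tag{3.5}
$$

*Step 4: summation.* Hardy's inequality states that $\sum_J(J^{-1}\sum_{j\le J}x_j)^2\le4\sum_jx_j^2$ for nonnegative $x_j$. We apply it to the singular values of $E_i$. The values of $J$ in (3.5) fill an interval whose endpoints tend to infinity and have ratio $(\tau^2M)^4$. Therefore, uniformly in $i$,
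$$\|E_i\|_F^2\ge(1-C\tau)\frac N{32\pi^2s}\sum_J\frac1J=(1-C\tau)\frac N{32\pi^2s}\big(4\log(\tau^2M)-o(1)\big).$$
Together with (3.2) and (3.3), this yields
$$\liminf\frac{32\pi^2sV}{N\lambda}\ge(1-C\tau)\Big(1-\frac{2\log\log M}{\log M}\Big).$$
Letting $M\to\infty$ completes the proof. ∎

### 3.1. The size of the synergy

As in [6], we measure speedup by dividing the variance of plain Hutchinson with $s$ vectors by the variance of the estimator.

**Corollary 3.3.** *Let $A$ be the Laplacian with $mL\ge1$. As $\varepsilon\to0$, the speedup of any estimator (1.1) is at most*
$$(1+o(1))\,\frac{\log(m^{-4})}{\log\big(1/(ks/N+sm^4)\big)}.$$
*Deflated HP attains this value at complete levels.*

*Proof.* The diagonal entries of $A^{-1}$ are $O(1)$. One Hutchinson sample therefore has variance
$$\sum_p\sigma(p)^{-2}-O(N)=\frac{N}{32\pi^2}\log(m^{-4})+O(N).$$
Since $m^4\le\varepsilon\to0$, the claim follows from Theorem 3.2. ∎

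For example, let $m=1/L$, let $k$ and $s$ both be of order $N^b$ with $0<b<\frac12$, and let $N\to\infty$. The cases $s=1$ and $k=4$ show that the limiting speedup of deflation alone, or of probing alone, is at most $1/(1-b)$, which is less than 2. Together they achieve $1/(1-2b)$, which is 50 for $b=0.49$. No other choice of $R$ and $W$ gives a larger limit.

## 4. Application to the Dirac operator

The free massless Dirac propagator behaves like $\gamma\cdot x/(2\pi^2|x|^4)$. Multiplying it by the cubic polynomial $(\gamma\cdot x)|x|^2$ gives a constant off the diagonal, just as in the Example of Section 2. This suggests the multiplier used in the next proof.

**Theorem 4.1.** *Let $A$ be the Wilson–Dirac operator, and let $\varepsilon\le c$. For every probing matrix $W$ of rank at most $s$ and all $R_1,\dots,R_4$ of rank at most $k$,*
$$V:=\sum_{\mu=1}^4V_W(\gamma_\mu A^{-1}-R_\mu)\ \ge\ cNs^{-3/2}.$$
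*At complete levels, HP with spin dilution and $R_\mu=\gamma_\mu R_k^{\rm svd}$ attains this bound up to a constant factor.*

*Proof.* The last statement is Corollary 2.4. Let $\delta\ge m$ be a positive multiple of $2\pi/L$, and let $\kappa=T\delta\le1$ with $T\ge10$. We choose $T$ and $\delta$ at the end. Define
$$(K_\mu)_{xy}=\delta^{-3}\sin\big(\delta(x_\mu-y_\mu)\big)\sum_{j=1}^4\big(2-2\cos\delta(x_j-y_j)\big),$$
constant on each $4\times4$ spin block. This matrix has zero diagonal blocks, rank at most 18, and entries bounded by $16\delta^{-3}$.

Consequently, $X=\sum_\mu K_\mu\odot R_\mu$ has trace zero and rank at most $72k$. The matrix $Y=\sum_\mu W\odot K_\mu\odot(\gamma_\mu A^{-1}-R_\mu)$ satisfies

$$
Y=W\odot(\operatorname{Op}(f)-X),\qquad\|Y\|_F\le32\delta^{-3}\sqrt V,\qquad f=-i\sum_\mu\gamma_\mu\nabla_\mu\Delta_\delta g. \tag{4.1}
$$

Here $\nabla_\mu$ is the centered difference quotient in $p_\mu$ and $\Delta_\delta$ is the difference Laplacian, both with step $\delta$.

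Put $\psi(p)=\chi(|p|/\kappa)$, $H=\operatorname{Op}(\psi f)$, and $H'=\operatorname{Op}((1-\psi)f)$. Then $\operatorname{rank}H\le CN\kappa^4$. We will use the distributional identities

$$
\sum_\mu\gamma_\mu\partial_\mu g_0=-2i|p|^{-2}I,\qquad\Delta|p|^{-2}=-4\pi^2\delta_0, \tag{4.2}
$$

where $\delta_0$ is the unit mass at the origin. The first holds because $g_0=-i\sum_\mu\gamma_\mu\partial_\mu\log|p|$ and $\Delta\log|p|=2|p|^{-2}$.

We first bound $H'$. For $|p|\ge\kappa/2$, replacing the differences in (4.1) by derivatives causes an error $O(\delta|p|^{-5})$, by (2.1). By (4.2), the resulting differential operator annihilates $g_0$ there. The second bound in (2.1) then gives $\|f(p)\|\le C(|p|^{-3}+\delta|p|^{-5})$. Using (2.2),

$$
\|H'\|_{(J)}\le CN\big((J/N)^{1/4}+1/T\big). \tag{4.3}
$$

Next we compute $\operatorname{Tr}H$. Summation by parts gives
$$\operatorname{Tr}H=i\sum_\mu\sum_p(\nabla_\mu\Delta_\delta\psi)(p)\operatorname{Tr}(\gamma_\mu g(p)).$$
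Only momenta with $\kappa/4\le|p|\le2\kappa$ contribute. For these,
$$\nabla_\mu\Delta_\delta\psi=\partial_\mu\Delta\psi+O(\delta\kappa^{-4}),\qquad\operatorname{Tr}(\gamma_\mu g)=-4ip_\mu|p|^{-2}+O(m\kappa^{-2}+1).$$
The mesh $2\pi/L$ is at most $\kappa/T$, so replacing the sum by an integral costs $O(N/T)$. Integrating by parts and using (4.2), we find

$$
\frac{\operatorname{Tr}H}N=-\frac1{(2\pi)^4}\int\frac{2\Delta\psi}{|p|^2}\,dp+O(1/T+\kappa)=\frac1{2\pi^2}+O(1/T+\kappa). \tag{4.4}
$$

Now let $\delta$ be the least multiple of $2\pi/L$ that is at least $bs^{-1/4}$, where $b>0$ is a small constant. If $\varepsilon\le(b/2\pi)^4$, then $m\le\delta\le2bs^{-1/4}$. Hence $\kappa\le2Tb$, and $J=s(72k+\operatorname{rank}H)$ is at most $C(Tb)^4N$. Theorem 2.2(a), (4.3), and (4.4) give
$$\|Y\|_{(J)}\ge N\Big(\frac1{2\pi^2}-\frac CT-CTb\Big).$$
Choose $T$ large and then $b$ small, so that $\kappa\le1$ and the right side is at least $N/40$. Then $\|Y\|_F\ge\sqrt N/40$, and (4.1) gives $V\ge cN\delta^6\ge cNs^{-3/2}$. ∎

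An error of order $1/s$ is reported in [6] for HP on matrices that are not too ill conditioned. Theorem 4.1 shows that deflation cannot restore this rate for the vector traces near the critical mass. As long as $\varepsilon$ is small, the best possible error is of order $\sqrt N\,s^{-3/4}$.

**Remark 2.** Suppose that each $w_j$ is constant over the four spin components of every site. Then the same lower bound holds for each single trace $\operatorname{Tr}(\Gamma A^{-1})$, including $\operatorname{Tr}(A^{-1})$. To see this, take $R_\mu=\gamma_\mu\Gamma^{-1}R$. The proof uses only blocks that join distinct sites, and $\gamma_\mu\Gamma^{-1}$ preserves their Frobenius norms. We make no such claim for $\operatorname{Tr}(A^{-1})$ with spin dilution, which can remove the leading term of the free propagator.

**Remark 3.** For the free staggered operator, the scalar trace is covered with arbitrary probing vectors. Here $L$ is even, $N=L^4$, and $A=m+D$, where $D$ couples nearest neighbors and $-D^2=\operatorname{Op}(\sum_\mu\sin^2p_\mu)$. We have $A^{-1}=(m-D)(m^2-D^2)^{-1}$. Its diagonal block on each of the 16 cosets of $2\Lambda$ is thus $4m$ times the inverse Laplacian with mass $2m$ and side $L/2$. Applying Theorem 3.2 to each block gives $V_W(A^{-1}-R)\ge(1-o(1))\,m^2N\lambda/(2\pi^2s)$ as $\varepsilon\to0$.

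## 5. The effect of a larger deflation space

When $ks/N$ is large, Remark 1 shows that much smaller variances are possible. SVD deflation does not reach them. Its sharp spectral cutoff creates a slowly decaying Gibbs oscillation, which extends beyond the probing distance.

Smoothing the cutoff is the classical remedy for such oscillations. A related reweighting of the deflated modes occurs when deflation is combined with polynomial subtraction [10].

**Theorem 5.1.** *Let $\Gamma=1$ for the Laplacian and $\Gamma=\gamma_1$ for the Wilson–Dirac operator. Fix a sufficiently large $\xi$, and let $\ell\to\infty$ and $L/\ell\to\infty$ through complete levels, with $m=1/L$. Put $\kappa=\xi/\ell$, and let $k$ be the number of singular values not exceeding $\kappa^\alpha$. Then $ks/N$ converges to a positive constant times $\xi^4$, and*

$$
\liminf\frac{V_{\rm HP}(\Gamma(A^{-1}-R_k^{\rm svd}))}{N\ell^{2\alpha-8}}\ge c\,\xi^{3-2\alpha}. \tag{5.1}
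$$

*The tapered deflation uses only these $k$ triplets, and for every $j$ it satisfies*

$$
\frac{V_{\rm HP}(\Gamma(A^{-1}-R_\kappa^{\rm tap}))}{N\ell^{2\alpha-8}}\le C_j\,\xi^{-j}. \tag{5.2}
$$

*For the Wilson–Dirac operator without deflation, $V_{\rm HP}(\gamma_1A^{-1})\le CN\ell^{-6}$. In this limit, SVD deflation therefore multiplies the variance of HP by at least $c(ks/N)^{1/4}$.*

*Proof.* Counting momenta gives $k/N\sim\kappa^4/(32\pi^2)$, which proves the first claim. Inequality (5.2) is Lemma 2.3(i). The bound without deflation follows from the splitting in Corollary 2.4 with $R=0$, because the constant modes add only $4m^{-2}=4L^2\le N\ell^{-2}$ to $\|B\|_F^2$.

It remains to prove (5.1). Let $B=A^{-1}-R_k^{\rm svd}$. We examine the blocks $B_{x0}$ at $x=r\ell e_1\in S$, for $r=2$ and $r=4$. For $T\ge2\xi$, write
$$B=(A^{-1}-R^{\rm tap}_{T/\ell})+(R^{\rm tap}_{T/\ell}-R_k^{\rm svd}).$$
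By Lemma 2.3(i), the first part contributes $O(1/T)$ to $\ell^{4-\alpha}B_{x0}$. The second contributes a Riemann sum that converges to
$$(2\pi)^{-4}\int_{|p|>\xi}\chi(|p|^\alpha/T^\alpha)\,g_0(p)\,e^{irp_1}\,dp.$$

We evaluate this integral as $T\to\infty$, writing $\mathcal J_0$ and $\mathcal J_1$ for the Bessel functions. For the Laplacian, the radial Fourier transform in $\mathbb R^4$ gives
$$\ell^2B_{x0}\longrightarrow\frac1{4\pi^2r}\int_\xi^\infty\mathcal J_1(\rho r)\,d\rho=\frac{\mathcal J_0(\xi r)}{4\pi^2r^2}.$$
For the Wilson–Dirac operator we apply $-\sum_\mu\gamma_\mu\partial_\mu$ to this radial function, and obtain
$$\ell^3\gamma_1B_{x0}\longrightarrow\frac{2\mathcal J_0(\xi r)+\xi r\,\mathcal J_1(\xi r)}{4\pi^2r^3}\,I.$$
This limit is diagonal in spin, so spin dilution does not remove it. In both cases, translation invariance shows that the left side of (5.1) is at least the sum of the squares of the two scalar limits.

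By the large argument expansion of the Bessel functions, that sum is at least
$$c\,\xi^{3-2\alpha}\big(\cos^2(2\xi-\varphi)+\cos^2(4\xi-\varphi)-C/\xi\big),$$
where $\varphi=\pi/4$ for the Laplacian and $\varphi=3\pi/4$ for the Wilson–Dirac operator. When the first cosine vanishes, the second equals $-\cos\varphi\ne0$. By periodicity, the sum of their squares has a positive minimum, and (5.1) follows for large $\xi$. ∎

**Remark 4.** This is consistent with the result of [6] that deflation helps non-Hermitian matrices, which concerns Haar singular vectors and no probing. The example shows that the conclusion does not extend to deflated HP for the Dirac operator.

## 6. Conclusion

We have studied how much variance can be removed from free 4D lattice operators by $s$ probing vectors and a deflation of rank $k$. When $ks/N+sm^4$ is small, SVD deflation with a complete level of HP is asymptotically optimal for the Laplacian among all estimators (1.1). With spin dilution, it is optimal up to a constant for the vector traces of the Wilson–Dirac operator. In this regime, a gain of larger order requires an estimator outside that class.

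When $ks/N$ is large, the same method can be improved by an unbounded factor in the scaling limit of Section 5. It suffices to taper the weights of the triplets already computed, which needs no further solves.

These results are asymptotic and do not predict the gains on a given gauge ensemble. Theorem 2.2 holds for every matrix, but we have constructed the splitting it needs only in the free field. Finding such a splitting for typical interacting gauge fields remains open.
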